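# Exact Hit-and-Run on Convex Bodies at Constant Cost per Iteration

Claude

*Autonomous unpublished manuscript*

When a region is known only through a membership test, each iteration of hit-and-run must search along a line. Kiatsupaibul, Smith and Zabinsky bounded the expected cost of this search by $dR/(2r)$ tests for a stationary chain on a convex body in $\mathbb R^d$ that contains a ball of radius $r$ and lies in a box of diameter $R$. We show that, on every convex body, $N$ iterations with uniform directions can be generated exactly with at most $13N+3.5\ln(R/2\delta)$ tests on average, from any starting point at distance $\delta>0$ from the boundary. A constant cost per iteration, after an additive start-up term, is also obtained for log-concave densities. For unions of convex bodies, with uniform directions and a stationary start, we improve the earlier bound by a factor of order $\sqrt{d\ln d}$. This is optimal for exact simulation of up to $2^{d-1}$ iterations on unions of at most two balls in a large cube.

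Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Probabilistic algorithms

Additional Key Words and Phrases: Hit-and-run, membership oracle, amortized complexity, slice sampling

## 1. INTRODUCTION

Hit-and-run [Smith 1984; Bélisle et al. 1993] moves through a bounded open set $S\subset\mathbb R^d$ by drawing a random line through the current point and jumping to a uniform point of the part of that line in $S$. On convex bodies it converges to the uniform distribution in polynomially many iterations from any interior point [Lovász and Vempala 2006]. Its spectral gap has recently been bounded through the Poincaré constant [Kook and Vempala 2026].

These results count iterations. If $S$ is available only through a membership test, the cost of sampling on the line must be counted too. Kiatsupaibul et al. [2011] analyzed rejection sampling from an enclosing box of diameter $R$ and proved that the total cost has a bound linear in $R$. Their explicit form of this bound concerns a union of convex bodies $S_i$, each containing a ball of radius $r$, and a chain that is already stationary. The expected number of tests in $N$ iterations is then at most

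$$N K\frac{dR}{2r},\qquad K=\frac{\sum_i\lambda_d(S_i)}{\lambda_d(S)}, \tag{1}$$

where $\lambda_d$ denotes volume.

On a convex body, bisection reduces the cost per iteration to a logarithm of a ratio of length scales (see, for example, Rudolf [2012, Section 4.2]), as does the shrinking procedure of Neal [2003]. Yallup et al. [2026] and Campbell [2026] compute the cost of Neal's procedures in terms of the width of the initial interval. The former optimize the width for ellipsoids, and the latter gives tuning rules that are asymptotically near-optimal. For strongly log-concave, log-smooth densities of condition number $\kappa$, Chewi et al. [2021] implement hit-and-run exactly at amortized cost $O(\log(\kappa d))$. To our knowledge, no earlier bound on the amortized cost is independent of the body, the dimension and the starting point.

In this article we prove such a bound. With uniform directions, hit-and-run on any convex body costs at most 13 tests per iteration on average, and the box and the starting point enter only through one additive logarithm (Theorem 3.4). The algorithm uses the last jump as the scale of the next search. Setting the scale from past jumps was suggested by Neal [2003] for unimodal targets, so our contribution is the analysis. It rests on the fact that, from every point of every convex body, a jump is rarely much longer than the next chord. Section 4 sharpens (1) for unions and gives a lower bound showing that the constant cost cannot extend to them. Section 5 treats log-concave densities.

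## 2. HIT-AND-RUN WITH A REMEMBERED JUMP

Throughout, $d\ge2$, arithmetic is exact, $\lambda$ is one-dimensional Lebesgue measure, and $O(\cdot)$ hides only absolute constants. For $x\in S$ and $g\neq0$, put
$$\ell_S(x,g)=\lambda\{t: x+tg\in S\}.$$

Directions have a distribution $\nu$ on the unit sphere whose density with respect to the uniform distribution is at most $M$. We do not normalize the direction vector. We take $G=\chi\Theta$, where $\Theta\sim\nu$ and $\chi$ is independent of $\Theta$ and distributed as the length of a $\mathcal N(0,I/d)$ vector. For uniform directions, $M=1$ and $G\sim\mathcal N(0,I/d)$. In all cases

$$\mathbb E|G|\le1,\qquad \mathbb E\ln|G|=\tfrac12\big(\psi(d/2)-\ln(d/2)\big)\ge-\tfrac12, \tag{2}$$

by the digamma inequality $\psi(x)\ge\ln x-1/x$.

**Algorithm 2.1 (Hit-and-run with a remembered jump).** *Let $S$ be bounded, open and convex.*

*Step 0.* Take $X_0=x_0\in S$ and $w_0>0$, and set $n=0$.

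*Step 1.* Draw an independent copy $G_n$ of $G$.

*Step 2.* Test $X_n+tG_n$ for $t=w_n,4w_n,16w_n,\dots$, and let $A^+$ be the first $t$ that gives a point outside $S$. Find $A^-$ in the same way along $-G_n$. Set $I=(-A^-,A^+)$.

*Step 3.* Draw $L$ uniformly from $I$ and test $X_n+LG_n$. If the point is outside $S$, move the endpoint of $I$ having the sign of $L$ to $L$, and repeat this step. Otherwise set $L_n=L$.

*Step 4.* Set $X_{n+1}=X_n+L_nG_n$ and $w_{n+1}=|L_n|$. Increase $n$ by one and go to Step 1.

Step 3 is Neal's shrinking procedure. The accelerated algorithm of Kiatsupaibul et al. applies it to the whole chord of the box at every iteration. Here a box is used, if at all, only to choose $w_0$.

Let $C_n$ be the number of tests in iteration $n$, and let $T_N=\sum_{n=0}^{N-1}C_n$. When $N$ is the number $N_\epsilon$ of iterations needed for accuracy $\epsilon$, $\mathbb E T_N$ is the complexity measure $ET_\epsilon$ of Kiatsupaibul et al.

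## 3. ANALYSIS OF THE COMPLEXITY

In this section $S$ is bounded, open and convex. Write
$$\ell_n=\ell_S(X_n,G_n),\qquad z_n=w_n/\ell_n.$$
An iteration is expensive when $z_n$ is very large or very small. We show that the first case is rare, and that the cost of the second telescopes.

### 3.1 Bound on the Cost of One Iteration

Define the increasing concave function
$$\varphi(z)=3+\log_2(z+2)+2\ln(z+5/2).$$

**Proposition 3.1.** *Given the past and $G_n$, the variable $L_n$ is uniform on $\{t:X_n+tG_n\in S\}$. Hence $(X_n)$ is exactly the hit-and-run chain. Under the same conditioning,*
$$\mathbb E\,C_n\le\varphi(z_n)+\log_2\frac{\ell_n}{w_n},\qquad \mathbb E\ln\frac{\ell_n}{|L_n|}\le1+\ln2. \tag{3}$$

*Proof.* Drop the index $n$, and let the chord be $(-a^-,a^+)$, so that $\ell=a^-+a^+$. We have $a^\pm\le A^\pm\le w+4a^\pm$, and so $A^-+A^+\le2w+4\ell$. By the arithmetic-geometric mean inequality, the number of tests in Step 2 is
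$$2+\log_4\frac{A^-A^+}{w^2}\le2+\log_2\frac{w+2\ell}{w}=2+\log_2(z+2)+\log_2\frac{\ell}{w}.$$

Realize Step 3 with independent uniform points of $(-A^-,A^+)$, skipping those outside the current interval. The accepted point is the first to fall in the chord, so it is uniform there. A point $t\ge a^+$ is tested exactly when no earlier point has fallen in $(-a^-,t)$. With $A=A^-+A^+$, the expected number of rejections on the right is therefore
$$\sum_{i\ge0}\int_{a^+}^{A^+}\Big(1-\frac{t+a^-}{A}\Big)^i\frac{dt}{A}=\ln\frac{A^++a^-}{\ell}.$$
(This count also appears in Campbell [2026, Proposition 3.4].) Adding the left side and the accepted point, Step 3 costs on average
$$1+\ln\frac{A^++a^-}{\ell}+\ln\frac{A^-+a^+}{\ell}\le1+2\ln\frac{A+\ell}{2\ell}\le1+2\ln(z+5/2).$$

Finally, with $p=a^+/\ell$, integration gives $\mathbb E\ln(\ell/|L|)=1-p\ln p-(1-p)\ln(1-p)\le1+\ln2$. □

### 3.2 Comparison of a Jump with the Next Chord

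We begin in the plane. Let $u_\alpha=(\cos\alpha,\sin\alpha)$ and $c_0=1+4/\pi$.

**Lemma 3.2.** *Let $P\subset\mathbb R^2$ be bounded, open and convex, with $0\in P$. Let $\alpha$ be uniform on $[0,2\pi)$ and, given $\alpha$, let $L$ be uniform on $\{t:tu_\alpha\in P\}$. Then for all $t>0$,*
$$\mathbb P\big(|L|\ge t\,\ell_P(Lu_\alpha,u_{\alpha+\pi/2})\big)\le\frac{c_0}{1+t}.$$

*Proof.* Let $h$ be the Minkowski functional of $P$, and let $\rho(\beta)=1/h(u_\beta)$ be the radial function. Write $Lu_\alpha=s\rho(\beta)u_\beta$ with $s\in(0,1)$ and $\beta\in[0,2\pi)$. The pair $(\beta,s)$ has density
$$\frac1\pi\,\frac{\rho(\beta)}{\rho(\beta)+\rho(\beta+\pi)}\le\frac1\pi,$$
and $s$ is uniform on $(0,1)$. Put $\tau=1/t$. The event in the lemma is $\beta\in E_s$, where
$$E_s=\{\beta:\ \ell_P(s\rho(\beta)u_\beta,u_{\beta+\pi/2})\le\tau s\rho(\beta)\}.$$

Fix $s\le1/(1+\tau)$ and $\beta\in E_s$, and write $u=u_\beta$ and $u'=u_{\beta+\pi/2}$. The perpendicular chord through $s\rho(\beta)u$ has endpoints $s\rho(\beta)(u\pm\tau_\pm u')$ with $0<\tau_\pm\le\tau$. Since $h=1$ at these endpoints,
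$$h(u\pm\tau_\pm u')=h(u)/s\ge(1+\tau)h(u).$$
The function $y\mapsto h(u+yu')$ is convex. Hence for $|y|\ge\tau$,
$$h(u+yu')\ge(1+|y|)\,h(u)>\sqrt{1+y^2}\;h(u).$$
Taking $y=\tan\gamma$, we obtain
$$\rho(\beta+\gamma)<\rho(\beta)\qquad\text{whenever }\arctan\tau\le|\gamma|<\pi/2.$$

Two elements of $E_s$ cannot be at an angular distance in this range, because each would have a smaller value of $\rho$ than the other. So $E_s$ meets each half-open quarter of the circle in a set of diameter at most $\arctan\tau\le\tau$, and $\lambda(E_s)\le4\tau$.

The remaining values $s>1/(1+\tau)$ have probability $\tau/(1+\tau)$. Therefore
$$\mathbb P(\beta\in E_s)\le\frac1{1+\tau}\cdot\frac{4\tau}{\pi}+\frac{\tau}{1+\tau}=\frac{c_0}{1+t}.\qquad\square$$

**Proposition 3.3.** *Let $x\in S$, and let $G,G'$ be independent direction vectors. Given these, let $L$ be uniform on $\{t:x+tG\in S\}$. Put $z=|L|/\ell_S(x+LG,G')$. Then*
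$$\mathbb P(z\ge t)\le\frac{c_0M^2}{1+t}\quad(t>0),\qquad \mathbb E\varphi(z)\le10.2+7\ln M.$$

*Proof.* First let the directions be uniform. Let $\Gamma$ be a $d\times2$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $\alpha$ be an independent uniform angle. By rotation invariance, $(G,G')$ has the law of $(\Gamma u_\alpha,\Gamma u_{\alpha+\pi/2})$.

Almost surely $\Gamma$ has rank two, so $P=\{p\in\mathbb R^2:x+\Gamma p\in S\}$ is bounded, open and convex and contains $0$. In this representation $L$ is uniform on $\{t:tu_\alpha\in P\}$, and
$$\ell_S(x+LG,G')=\ell_P(Lu_\alpha,u_{\alpha+\pi/2}).$$
Lemma 3.2, applied conditionally on $\Gamma$, gives the tail bound. For general $\nu$, the law of $(G,G',L)$ has density at most $M^2$ with respect to the law just considered.

Thus $z$ is stochastically dominated by $c_0M^2/U-1$, with $U$ uniform on $(0,1)$. For $\gamma\ge0$, Jensen's inequality gives
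$$\mathbb E\ln(z+1+\gamma)\le\mathbb E\ln\frac{c_0M^2+\gamma U}{U}\le1+\ln(c_0+\gamma/2)+2\ln M.$$
Using $\gamma=1$ and $\gamma=3/2$,
$$\mathbb E\varphi(z)\le3+\frac{1+\ln(c_0+\frac12)}{\ln2}+2\big(1+\ln(c_0+\tfrac34)\big)+\Big(4+\frac2{\ln2}\Big)\ln M\le10.2+7\ln M.\qquad\square$$

### 3.3 The Bound on the Complexity

**Theorem 3.4.** *Let $S\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex. Let $x_0\in S$ be at distance $\delta$ from the boundary. For all $w_0>0$ and $N\ge1$, Algorithm 2.1 generates $N$ exact iterations of hit-and-run with*
$$\mathbb ET_N\le(13+7\ln M)N+\log_2\frac{\operatorname{diam}S}{w_0}+3.5\ln^+\frac{w_0}{2\delta}.$$
*In particular, if the directions are uniform and $w_0=R\ge\operatorname{diam}S$, then*
$$\mathbb ET_N\le13N+3.5\ln\frac{R}{2\delta}. \tag{4}$$

*Proof.* We sum the first bound in (3). Since $w_{n+1}=|L_n|$,
$$\sum_{n=0}^{N-1}\log_2\frac{\ell_n}{w_n}=\log_2\frac{\ell_{N-1}}{w_0}+\sum_{n=0}^{N-2}\log_2\frac{\ell_n}{|L_n|}.$$
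We have $\ell_{N-1}\le\operatorname{diam}S/|G_{N-1}|$. By (2), the first term on the right has expectation at most $\log_2(\operatorname{diam}S/w_0)+1$. By (3), each of the other terms has expectation at most $(1+\ln2)/\ln2<2.5$.

For $n\ge1$, Proposition 3.3, applied conditionally on $X_{n-1}$, gives $\mathbb E\varphi(z_n)\le10.2+7\ln M$.

For $n=0$ we have $z_0\le w_0|G_0|/(2\delta)$. Also $\varphi(y)\le\varphi(1)+(2+1/\ln2)\ln^+y$. By concavity and (2),
$$\mathbb E\varphi(z_0)\le\varphi\Big(\frac{w_0}{2\delta}\Big)\le7.1+3.5\ln^+\frac{w_0}{2\delta}.$$

Apart from the two logarithms in the statement, these terms add up to at most $8.1+(12.7+7\ln M)(N-1)$. □

**Corollary 3.5.** *Suppose also that $S$ contains a ball of radius $r$, that the directions are uniform, and that $w_0=R\ge\operatorname{diam}S$. If $X_0$ has density at most $H$ with respect to the uniform distribution on $S$, then*
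$$\mathbb ET_N\le13N+3.5\ln\frac{HdR}{2r}+3.5.$$

*Proof.* Center the ball at the origin. For $0<t<r$, every point of $(1-t/r)S$ is at distance at least $t$ from the boundary. Hence $\mathbb P(\delta<t)\le Hdt/r$, and so $\mathbb E\ln(r/(Hd\delta))\le1$. Now average (4). □

With $H=1$, this is the setting of (1) for a single convex body and uniform directions. The factor $dR/(2r)$, which multiplied $N$, now appears once and under a logarithm. Any method that tests the points it returns makes at least $N$ tests, so the leading term is optimal among such methods up to its constant.

Bounds on the number of iterations now become bounds on the number of tests with no logarithmic loss. Kook and Vempala [2026, Theorem 1.1 and (1.2)] show that, on a convex body containing a unit ball, hit-and-run reduces the $\chi^2$-divergence by a factor $\exp(-c/(d^2C_P))$ per iteration. Here $C_P$ is the Poincaré constant of the uniform distribution and $c>0$ is absolute. A convex body with identity covariance contains a unit ball and has diameter at most $2(d+1)$ [Kannan et al. 1995, Theorem 4.1], and it has $C_P=O(1)$ [Bizeul et al. 2026, Theorem 1.1]. On such a body, from a start of density at most $H$, Algorithm 2.1 with $w_0=2(d+1)$ reaches total variation error $\epsilon\le1/2$ with $O(d^2\ln(H/\epsilon))$ expected tests.

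## 4. UNIONS OF CONVEX BODIES

In this section directions are uniform unit vectors. The *box algorithm* of Kiatsupaibul et al. draws uniform points from the chord of an enclosing box $B$ until one lies in $S$. It simulates hit-and-run exactly whether or not $S$ is convex. Let $EC$ be its expected number of tests per iteration when the chain is stationary.

### 4.1 A Sharper Bound for the Box Algorithm

The first factor $\sqrt d$ gained below comes from Cauchy's classical projection formula. The further factor $\sqrt{\ln d}$ comes from the shape of a box.

**Proposition 4.1.** *Let $S$ be a finite union of open convex sets $S_i$, each containing a ball of radius $r$, inside a box of diameter $R$. With $K$ as in (1),*
$$EC\le K\frac{\sqrt d\,R}{2r}\qquad\text{and}\qquad EC=O\Big(K\frac Rr\sqrt{\frac d{\ln d}}\Big).$$

*Proof.* Let $b_1,\dots,b_d$ be the side lengths of $B$. The longest chord of $B$ parallel to $\theta$ has length $b(\theta)=\min_j b_j/|\theta_j|\le R$. Given the point $x$ and the direction $\theta$, the mean number of tests is at most $b(\theta)/\ell_S(x,\theta)$.

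As in Kiatsupaibul et al., Fubini's theorem shows that $\int_S dx/\ell_S(x,\theta)$ is the volume of the projection of $S$ along $\theta$. By Cauchy's formula this is at most $\frac12\sum_i\int_{\partial S_i}|\langle \mathbf n,\theta\rangle|$, where $\mathbf n$ is the outer normal.

If $c_i$ is the center of the ball in $S_i$, then $d\,\lambda_d(S_i)=\int_{\partial S_i}\langle y-c_i,\mathbf n\rangle\ge r\operatorname{area}(\partial S_i)$. Since $\mathbb E\langle\mathbf n,\Theta\rangle^2=1/d$, the Cauchy–Schwarz inequality gives
$$EC\le K\frac{\sqrt d}{2r}\big(\mathbb E\,b(\Theta)^2\big)^{1/2}.$$
This proves the first bound, and also the second when $d\le4$.

Let $d\ge5$. At least $k=\lceil d/2\rceil\ge3$ sides have length at most $R\sqrt{2/d}$. Let $Z$ be a standard normal vector and put $m_k=\max_{j\le k}|Z_j|$. Since $|Z|$ is independent of $Z/|Z|$ and $\mathbb E|Z|^{-2}\ge1/d$,
$$\mathbb E\,b(\Theta)^2\le d\,\mathbb E\,b(Z)^2\le2R^2\,\mathbb E\,m_k^{-2}.$$
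Moreover,
$$\mathbb E\,m_k^{-2}\le\frac1{\ln k}+\mathbb P\big(|Z_1|\le\sqrt{\ln k}\big)^{k-3}\,\mathbb E\,m_3^{-2}=O\Big(\frac1{\ln k}\Big).$$
The last step uses $\mathbb P(m_3\le t)\le t^3$ and the fact that $\mathbb P(|Z_1|>\sqrt{\ln k})$ is of order $(k\ln k)^{-1/2}$. □

### 4.2 A Matching Lower Bound

The next result allows a procedure to test points anywhere and to remember all the answers. The proof uses the standard device of hiding a set at an unknown location.

**Theorem 4.2.** *Let $B$ be a cube of diameter $R\ge32r\sqrt d$, and let $1\le N\le2^{d-1}$. Consider a randomized procedure that is given $B$, $r$ and a starting point, and accesses $S$ only by membership tests. Suppose that, for every union $S\subset B$ of at most two open balls of radius $r$ and every starting point in $S$, it returns $(X_1,\dots,X_N)$ with the exact law of hit-and-run. Then for one such $S$, with $X_0$ uniform on $S$, its expected number of tests is at least*
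$$\frac{NR}{40r}\sqrt{\frac d{\ln(2d)}}.$$

*Proof.* Write $B=[-\beta,\beta]^d$, so that $\beta=R/(2\sqrt d)\ge16r$. Let $U_y$ be the open ball of radius $r$ centered at $y$, and let $\omega$ be its volume. We take $S=U_0$ and denote the number of tests by $Q$.

Let $Y=\{y:|y|\ge3r,\ \|y\|_\infty\le\beta-r\}$. For $y\in Y$, let $p(y)$ be the probability that hit-and-run on $U_0\cup U_y$, started uniformly in $U_0$, visits $U_y$ within $N$ iterations.

Run the procedure on $U_0$ and on $U_0\cup U_y$ with the same start and the same randomness. The runs agree unless the first one tests a point of $U_y$, and the first one returns only points of $U_0$. So it tests a point of $U_y$ with probability at least $p(y)$. Integrating over $y$,
$$\omega\,\mathbb EQ\ge\int_Yp(y)\,dy. \tag{5}$$

Now run stationary hit-and-run $(X_n,\Theta_n)$ on $U_0$. Let $a_n$ and $a_n^y$ be the lengths cut from the $n$th line by $U_0$ and $U_y$, and put $q_n=a_n^y/(a_n+a_n^y)$. The chain on $U_0\cup U_y$ can be made to follow this chain until it leaves $U_0$, which it does at iteration $n$ with probability $q_n$. Hence
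$$p(y)=1-\mathbb E\prod_{n<N}(1-q_n)\ge N\,\mathbb Eq_0-\sum_{i<j<N}\mathbb E\,q_iq_j.$$

We have $q_j>0$ only if the sine of the angle between $\Theta_j$ and $y-X_j$ is at most $1/2$. Given the past, this sine has density proportional to $u^{d-2}(1-u^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the event has probability at most $2^{-(d-1)}$. Since $N\le2^{d-1}$, it follows that
$$p(y)\ge\tfrac N2\,\mathbb Eq_0. \tag{6}$$

By Fubini's theorem,
$$\int_Yq_0\,dy=\int_{\mathbb R}\int_Y\frac{\mathbf 1\{X_0+t\Theta_0\in U_y\}}{a_0+a_0^y}\,dy\,dt.$$
If $5r\le|t|\le(\beta-3r)/\|\Theta_0\|_\infty$, then every $y$ within distance $r$ of $X_0+t\Theta_0$ lies in $Y$. These values of $t$ have measure at least $\beta/\|\Theta_0\|_\infty$. For each of them, the inner integral is $\omega$ times the average of $1/(a_0+a')$ over $a'$, where $a'$ is the length of the chord of $U_0$ in a fixed direction through an independent uniform point.

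The variable $a_0$ has the law of $a'$ and is independent of $\Theta_0$. Direct integration gives $\mathbb Ea_0^2=12r^2/(d+2)$. The even moments of each coordinate of $\Theta_0$ are at most those of $\mathcal N(0,1/d)$, so the Gaussian maximal inequality gives $\mathbb E\|\Theta_0\|_\infty\le\sqrt{2\ln(2d)/d}$. By Jensen's inequality,
$$\int_Y\mathbb Eq_0\,dy\ge\omega\beta\sqrt{\frac d{2\ln(2d)}}\cdot\frac{\sqrt d}{2\sqrt{12}\,r}.$$
Combine this with (5) and (6), and use $\beta\sqrt d=R/2$ and $8\sqrt{24}<40$. □

For two balls $K\le2$. In the range of Theorem 4.2, the worst-case stationary cost of exact hit-and-run on such unions is therefore of order $(R/r)\sqrt{d/\ln d}$ per iteration, and the box algorithm attains it. This does not conflict with Theorem 3.4, where convexity is known in advance. The lower bound also does not apply to samplers that change the chain on nonconvex regions, as shrinking does.

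## 5. LOG-CONCAVE DENSITIES

Let $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex, with $\{V<\infty\}$ open and nonempty and $e^{-V}$ integrable. Then $V$ is bounded below, and each set $\{V<c\}$ is bounded and open. Hit-and-run now sets $X_{n+1}=X_n+L_nG_n$, where $L_n$ has density proportional to $e^{-V(X_n+tG_n)}$. We take $G_n\sim\mathcal N(0,I/d)$ and count evaluations of $V$.

We repeatedly use the following consequence of convexity, in dimension one as well as $d$:
$$\{V<V(x)+u\}\subset x+u\big(\{V<V(x)+1\}-x\big)\qquad(u\ge1). \tag{7}$$

Let $v$ be the restriction of $V$ to a line, with $v(0)<\infty$, and put
$$\Delta=v(0)-\inf v,\qquad \ell=\lambda\{v<v(0)+1\}.$$
Like Chewi et al. [2021], we sample on the line by rejection from an envelope. We make no attempt to optimize constants.

**Lemma 5.1.** *Given any $w>0$, one can draw exactly from the density proportional to $e^{-v}$, and find a number $w'\in[\ell/4,\ell]$, with $O(1+\Delta+|\ln(w/\ell)|)$ expected evaluations.*

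*Proof.* Put $\ell(p)=\lambda\{v<v(p)+1\}$. Call $s>0$ a *fit* at $p$ if
$$\min_\pm v(p\pm s)<v(p)+1\le\min_\pm v(p\pm2s).$$
Every fit lies in $[\ell(p)/4,\ell(p)]$. Doubling or halving finds one from a guess $w$ with $O(1+|\ln(w/\ell(p))|)$ evaluations. Start at $p=0$, and let $w'$ be the fit found there.

Given $p$ and a fit $s$, choose the sign for which $v(p\pm s)<v(p)+1$, and put $q=p\pm s/2$. If $v(q)<v(p)-1$, replace $p$ by $q$, find a new fit from the guess $s$, and repeat. By (7), $\ell(q)\le\ell(p)\le(1+v(p)-v(q))\ell(q)$. So each replacement costs $O(v(p)-v(q))$, and together they cost $O(\Delta)$.

When this process stops, translate and reflect so that $p=0$ and $q=s/2$, and put $c=v(0)$. Then $v(s/2)\ge c-1$ and $v(s)<c+1$. Extrapolating by convexity gives $v\ge c-4$ on $[s/2,2s]$ and $v\ge c-11$ on $[-2s,s/2]$. For $|t|\ge2s$, convexity gives $v(t)\ge c+|t|/(2s)$. Thus
$$e^{-v(t)}\le e^{12-c-|t|/(2s)}\quad\text{for all }t,\qquad \int e^{-v}\ge se^{-c-1}.$$
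Rejection from this envelope accepts with probability at least $e^{-13}/4$. □

**Theorem 5.2.** *Let $V(x_0)<\infty$ and $S_0=\{V<V(x_0)+1\}$. Let $\delta$ be the distance from $x_0$ to the boundary of $S_0$, and let $R\ge\operatorname{diam}S_0$ be given. Then $N$ iterations of hit-and-run for $e^{-V}$ from $x_0$, with uniform directions, can be generated exactly with*
$$O\big(N+V(x_0)-\inf V+\ln(R/\delta)\big)$$
*expected evaluations of $V$.*

*Proof.* Apply Lemma 5.1 on each line, with $w=R$ on the first line and with the previous $w'$ afterwards. Let $\Delta_n$ and $\ell_n$ be the quantities for the $n$th line, and put $S_n=\{V<V(X_n)+1\}$, so that $\ell_n=\ell_{S_n}(X_n,G_n)$. The expected cost is at most a constant times the expectation of
$$N+\sum_{n=0}^{N-1}\Delta_n+\Big|\ln\frac R{\ell_0}\Big|+\sum_{n=0}^{N-2}\Big|\ln\frac{\ell_{n+1}}{\ell_n}\Big|. \tag{8}$$

*Estimates on one line.* Let $L$ have density $f\propto e^{-v}$, and put $\Lambda(u)=\lambda\{v<\inf v+u\}$ for $u>0$. This function is nonnegative and concave. We claim that
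$$\mathbb Ev(L)\le\inf v+1,\qquad \sup f\le\frac{e(1+\Delta)}{\ell},\qquad \mathbb E|L|\le2\ell. \tag{9}$$
The law of $v(L)-\inf v$ is proportional to $e^{-u}d\Lambda(u)$, with a possible atom at zero. By concavity it is stochastically below the standard exponential law, which gives the first bound. The second follows from $\sup f\le e/\Lambda(1)$ and $\ell=\Lambda(1+\Delta)\le(1+\Delta)\Lambda(1)$. The third follows from the first, since (7) gives $|L|\le(1+v(L)-\inf v)\ell$.

The first bound in (9) yields $\mathbb E\Delta_n\le1+\mathbb EV(X_n)-\mathbb EV(X_{n+1})$. Therefore
$$\sum_{n<N}\mathbb E\Delta_n\le N+V(x_0)-\inf V,\qquad \mathbb EV(X_n)\le V(x_0)+n. \tag{10}$$

Let $\xi$ be the supremum of those $h\ge0$ for which $v(L\pm h)<v(L)+\frac12$ for both signs. Since $f$ is unimodal, $\int(f(t)-f(t\pm h))^+dt\le h\sup f$. Hence
$$\mathbb P(\xi<h)\le\frac{2h\sup f}{1-e^{-1/2}}\le\frac{14(1+\Delta)h}{\ell},\qquad\text{so}\qquad \mathbb E\ln^+\frac\ell\xi=O(1+\Delta). \tag{11}$$

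*Comparison of consecutive lines.* For the analysis only, let $U$ be uniform on $\{t:X_n+tG_n\in S_n\}$, drawn independently of everything else given $X_n$ and $G_n$. Put $y=X_n+UG_n$ and $\ell'=\ell_{S_n}(y,G_{n+1})$. Given $X_n$, the set $S_n$ is fixed, so the second bound in (3) and Proposition 3.3 give
$$\mathbb E\ln^+\frac{\ell_n}{\ell'}\le\mathbb E\ln\frac{\ell_n}{|U|}+\mathbb E\ln^+\frac{|U|}{\ell'}=O(1).$$

With $\xi$ defined on the $n$th line, set
$$\eta=\frac12\min\Big\{\frac1{1+\Delta_n},\ \frac{\xi}{\xi+|U-L_n|}\Big\},$$
and define $y^*$ by $X_{n+1}=(1-\eta)y^*+\eta y$. The point $y^*$ lies on the $n$th line, at parameter distance $\eta|U-L_n|/(1-\eta)<\xi$ from $X_{n+1}$. So $V(y^*)<V(X_{n+1})+\frac12$.

If $y+tG_{n+1}\in S_n$, then $V(y+tG_{n+1})<V(X_{n+1})+\Delta_n+1$. By convexity,
$$V(X_{n+1}+\eta tG_{n+1})<V(X_{n+1})+\tfrac12+\eta(1+\Delta_n)\le V(X_{n+1})+1.$$
Thus $\ell_{n+1}\ge\eta\ell'$. Furthermore,
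$$\ln\frac1\eta\le\ln2+\Delta_n+\frac{|U-L_n|}{\ell_n}+\ln^+\frac{\ell_n}{\xi}.$$
Using $|U|\le\ell_n$, (9) and (11), we conclude that
$$\mathbb E\ln^+\frac{\ell_n}{\ell_{n+1}}=O(1+\mathbb E\Delta_n). \tag{12}$$

*Summation.* The last sum in (8) equals
$$2\sum_{n=0}^{N-2}\ln^+\frac{\ell_n}{\ell_{n+1}}+\ln\frac{\ell_{N-1}}{\ell_0}.$$
We have $2\delta\le\ell_0|G_0|\le R$, and (7) gives $\ell_{N-1}|G_{N-1}|\le R(1+V(X_{N-1})-\inf V)$. By (2), $\mathbb E\big|\ln|G|\big|=O(1)$. Substituting these bounds, together with (10) and (12), into (8) proves the theorem. □

Theorem 5.2 replaces the amortized cost $O(\log(\kappa d))$ of Chewi et al. [2021, Proposition 4] by an absolute constant, and it requires neither smoothness nor strong convexity.

## 6. CONCLUSION

On a convex body, the one-dimensional sampling in hit-and-run with uniform directions need cost only an absolute constant per iteration. The box and the starting point are paid for once, through an additive logarithm. A bound of the same kind holds for log-concave densities.

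On unions of convex bodies, the linear dependence on the box cannot be removed by an exact procedure in the range of Theorem 4.2, and we have determined the accompanying dependence on the dimension. Our upper bound for unions still assumes stationarity, and an explicit bound from an arbitrary starting point is left open.
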